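\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deletion without Dice:\\ Deterministic Methods for Machine Unlearning and Their Limits}
\author{Claude}
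\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic unlearning requires that, after any sequence of additions and deletions, the published model \emph{equal} the retrained model. This notion has been thought to be confined to highly structured problems. We achieve it for every convex Lipschitz loss, without secret state. The worst-case number of gradient computations per update is polylogarithmic in the dataset size $n$ and independent of the dimension of the model. For strongly convex, smooth losses with a Lipschitz Hessian, error $\alpha$ costs $\tilde O(\alpha^{-1}\log^*|\Z|)$ gradients per update, where $\Z$ is the data domain.

We prove two lower bounds, which allow secret state and unlimited training. Error $\alpha$ requires $\Omega(\min\{n,1/\alpha\})$ gradients per update even for quadratic losses, so our dependence on the error is optimal. For strongly convex, smooth losses, inverse polylogarithmic error requires $\tilde\Omega(\min\{n,\log^*|\Z|\})$ gradients per update, and our algorithm matches this bound too.
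\end{abstract}

\section{Introduction}

A user who asks a service to delete her data would like to know that its models no longer reflect that data. Most rigorous deletion guarantees tell her something about a distribution: the published model is distributed, exactly or approximately, like one trained without her. Such a guarantee depends on coins that she never sees. It can also fail when requests are chosen in response to earlier models \cite{adaptive}.

The original notion of unlearning, due to Cao and Yang \cite{CY15}, has neither drawback. It asks that the updated model be the very model that training would return on the current data. Anyone who holds the data can check this by retraining, and it does not matter how the requests were chosen.

Can this notion be met efficiently? It can when the model is a function of a few sums over the data. Neel, Roth, and Sharifi-Malvajerdi \cite{D2D} expressed the view that deterministic deletion is limited to problems with special structure of this kind. For general convex losses they gave randomized algorithms that withstand arbitrarily long update sequences, using Gaussian noise, bootstrap samples, and reservoir sampling. We ask how far their results can be pushed toward using no randomness at all.

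\subsection{Our Results and Techniques}

We work in the model of \cite{D2D}. Points are added and deleted one at a time, each update has a fixed budget of gradient computations, and error is excess empirical loss. A deterministic learner must look at a constant fraction of its $n$ points to reach small constant error, so deterministic retraining costs $\Omega(n)$ per update.

Our first result derandomizes the distributed algorithm of \cite{D2D}. We train on small overlapping shards, given by the neighborhoods of an expander graph, and average the resulting models. Expansion ensures that on \emph{every} dataset, most shards are representative at the optimum. There is no noise and no failure probability. The algorithm is \emph{perfect} and \emph{strong} in the sense of \cite{D2D}: it saves nothing but the published model, and its cost does not grow with time. It also covers losses that are neither strongly convex nor smooth.

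The difficulty is to place the data on the vertices of the expander. The placement must be a function of the current dataset alone, yet change very little with each update. We first give the points short names using the down-shifting operation from extremal set theory. Shifting takes one step for each bit of a data point, but we show that a new point can disturb the others in only about $\log n$ of those steps. Each pass shrinks the names exponentially, and the disturbances of successive passes add up instead of multiplying. The size of the domain therefore enters only through the iterated logarithm $\log^*|\Z|$. If a data point consists of $d$ numbers of $b$ bits, this is at most $\log^*(bd)+1$.

We then prove two lower bounds. Both use one observation: if a change to the loss goes unnoticed along \emph{some} update sequence, then it cannot affect the model published after \emph{any} sequence ending in the same dataset. For the first bound we chain together many such changes, each hidden by a different order of arrival, until the optimum has moved. This shows that a budget of $q\le n/4$ forces error $\Omega(1/q)$. For the second we use Ramsey's theorem to find points that the algorithm treats according to their rank alone. We then shift all the ranks with a few updates, which makes its earlier computations useless. It follows that the factor $\log^*|\Z|$ is necessary, and that over an infinite domain deterministic unlearning costs nearly as much as retraining.

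\subsection{Related Work}

Deterministic deletion with error guarantees is known for models built from sums or sufficient statistics \cite{CY15}; see \cite{QSS} for a recent design along those lines. SISA \cite{SISA} can be run deterministically on a fixed partition, but comes with no error guarantee. To our knowledge, every earlier method that provably saves computation for general convex losses is randomized. Some add noise \cite{guo,D2D,CS23,DK26,SZZM26}. Others match the retraining distribution exactly by coupling, and bound the expected update time for non-adaptive requests \cite{ullah,UA23}. Randomized methods remain cheaper than ours (Remark~\ref{rem:random}), and our lower bounds show that this is unavoidable. Known lower bounds for unlearning concern accuracy \cite{HC23,RKL26}, memory \cite{RSS26}, or the cost of a single randomized request \cite{VLNS25}. Equality with retraining does not give differential privacy, and comparing successive models can reveal data \cite{CKNS26}.

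Averaging models trained on random shards was analyzed by Zhang et al.\ \cite{ZDW}, and our second-order estimate is a deterministic counterpart of theirs. Expander neighborhoods are classical samplers \cite{GW97}, and have been used to assign data to machines in gradient coding \cite{RTTD18}.

Our placement problem is an instance of history independence \cite{NT01} known as memoryless worker-task assignment. The closest earlier work is by Berger et al.\ \cite{BKPTW}. For $w$ workers and $t$ tasks they obtain switching cost $O(\log w\log(wt))$, and they show by a Ramsey argument that the cost is $w$ when $t$ is large enough. We use their matching procedure as our last step. Our renaming step improves their upper bound to $O(\log w\,(\log w+\log^*t))$. Repeatedly shortening names is an idea of Cole and Vishkin \cite{CV86}, and the shifting operation is that of Alon and Frankl \cite{Alon,Frankl}.

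Our second lower bound borrows the rank-shifting idea of \cite{BKPTW}; see \cite{Yao,ALMM} for related uses of Ramsey's theorem. An unlearning algorithm, however, need not assign points to anything, and only its output has to be independent of history. To handle all algorithms we combine this idea with a sensitivity argument, as in pseudodeterministic query complexity \cite{GGR13}, and with the hidden directions and flat regions used in oracle lower bounds \cite{NY83,WS16}.

\subsection{Summary of Results}

\begin{table}[h]
\centering
\def\arraystretch{1.3}
\begin{tabular}{|l|l|l|}
\hline
\multicolumn{3}{|c|}{gradient computations per update for deterministic unlearning}\\
\hline
loss function properties & upper bound (Thm.~\ref{thm:upper}) & lower bound\\
\hline
SC, smooth, Lipschitz Hessian & $\alpha^{-1}\log^*U$ & $\min\{n,\alpha^{-1}\}$ (Thm.~\ref{thm:accuracy})\\
\hline
SC, smooth & $\alpha^{-2}\log^*U$ & $\min\{n,\alpha^{-1}+\log^*U\}$ (Thms.~\ref{thm:accuracy}, \ref{thm:domain})\\
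\hline
convex, Lipschitz & $\alpha^{-12}\log^*U$ & \\
\hline
\end{tabular}
\caption{SC stands for strongly convex, $\alpha$ is the error, and $U=|\Z|$. Factors polylogarithmic in $n/\alpha$ are omitted. The lower bounds are for large dimension, and the term $\log^*U$ requires $\alpha\le c/\log^8n$.}
\label{table}
\end{table}

Table~\ref{table} collects our bounds. Its first row corresponds to the assumptions of the distributed algorithm in \cite{D2D}. There the optimal budget is $\tilde\Theta(\min\{n,1/\alpha\})$ whenever $U>n$ and $\log^*U$ is at most polylogarithmic in $n$. The second row corresponds to the assumptions of their basic algorithm. There the optimal budget at inverse polylogarithmic error is $\tilde\Theta(\min\{n,\log^*U\})$.

Some gaps remain. We prove the two lower bounds separately, and do not know whether their product is necessary. Without a Lipschitz Hessian, we only locate the exponent of $1/\alpha$ between $1$ and $2$. Finally, the bound $\Omega(1/\alpha)$ holds in polynomial dimension for smooth losses, but our proof for quadratic losses needs doubly exponential dimension.

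\section{Model and Preliminaries}

The data domain $\Z$ has $U$ elements, which we identify with bit strings. A dataset is a multiset of points of $\Z$, and an update adds or deletes one point. A training set $\D_0$ and updates $u_1,u_2,\ldots$ determine datasets $\D_1,\D_2,\ldots$. A learning algorithm $\A$ processes $\D_0$, and an unlearning algorithm $\R_\A$ then processes the updates. Each publishes a model after every call. We call such an execution a \emph{run}. We write $\log$ for the logarithm to base $2$, and $\log^*x$ for the number of logarithms needed to bring $x$ to at most $1$.

\begin{assumption}
The algorithms are given a number $n\ge4$, and all datasets have size between $n/2$ and $2n$. The lower limit is also assumed in \cite{D2D}. The upper limit affects our algorithm only through logarithms.
\end{assumption}

\subsection{Learning Framework}

Each point $z$ has a loss $f_z:\Real^d\to\Real$. We write $f_\D$ for the average of $f_z$ over $z\in\D$. Models lie in a closed convex set $\Theta\subseteq\Real^d$.

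\begin{definition}[Queries and budget]
The algorithms know $\Z$, $\Theta$, and a class of losses, and learn about $f$ only by queries. A \emph{query} to $z$ at $\theta$ returns $f_z(\theta)$ and $\nabla f_z(\theta)$, or a fixed subgradient. Only points received so far may be queried, including points that have since been deleted. The \emph{budget} is the largest number of queries made in any one update. Training may make any finite number of queries. All other computation is exact and is not counted.
\end{definition}

\begin{definition}[Deterministic unlearning]
Let $\A$ and $\R_\A$ be deterministic, and let $\hat\theta(f,\D)$ be the model that $\A$ publishes on $\D$. We call $\R_\A$ a \emph{deterministic unlearning algorithm} for $\A$ if, for every loss in the class and in every run, the model published after update $i$ is $\hat\theta(f,\D_i)$. The algorithms may keep arbitrary secret state. We call $\R_\A$ \emph{perfect} if its only inputs are $\D_{i-1}$, $u_i$, and the previously published model.
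\end{definition}

\begin{definition}[$\alpha$-accuracy]
The pair $(\A,\R_\A)$ is \emph{$\alpha$-accurate} if $f_\D(\hat\theta(f,\D))-\min_\Theta f_\D\le\alpha$ for every loss in the class and every dataset.
\end{definition}

An accurate algorithm with a finite budget is \emph{strong} in the terminology of \cite{D2D}. That term also allows the cost of update $i$ to grow like $\log i$. Our lower bounds use $O(n)$ updates, so they apply to such algorithms with the loss of a factor $O(\log n)$. They rest on the following fact.

\begin{fact}\label{fact:hidden}
Let $\R_\A$ be a deterministic unlearning algorithm, and let $f,f'$ be in the class. Suppose that some run under $f$ ends in $\D$, and that $f'$ gives the same answer as $f$ to every query of that run. Then $\hat\theta(f,\D)=\hat\theta(f',\D)$.
\end{fact}
\begin{proof}
The run is the same under $f'$, and so is the last model it publishes.
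\end{proof}

\subsection{Loss Function Properties}

We consider three classes. Their parameters are treated as constants in asymptotic notation.
\begin{enumerate}
\item[(S)] $\Theta=\Real^d$. Each $f_z$ is $m$-strongly convex and $M$-smooth (its gradient is $M$-Lipschitz), and $\|\nabla f_z(0)\|\le L$. All empirical minimizers then lie in the ball of radius $L/m$, and on that ball gradients have norm at most $L'=L(1+M/m)$.
\item[(H)] As in (S), and in addition each Hessian $\nabla^2f_z$ is $G$-Lipschitz in operator norm.
\item[(C)] Each $f_z$ is convex and $L$-Lipschitz, and $\Theta$ contains $0$ and has diameter at most $D$.
\end{enumerate}
Our lower bounds use $\F$, the class (S) with $(m,M,L)=(1/2,2,2)$.

\subsection{Convergence Results for Gradient Descent}

\begin{theorem}\label{thm:gd}
Let $F$ be $m$-strongly convex with minimizer $\theta^*$ over $\Theta$. Let $\theta_T$ be the result of $T$ steps of projected (sub)gradient descent from $0$.
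\begin{enumerate}
\item \cite{Nesterov} If $\Theta=\Real^d$, $F$ is $M$-smooth, and the step size is $\frac2{M+m}$, then $\|\theta_T-\theta^*\|\le(\frac{M-m}{M+m})^T\|\theta^*\|$.
\item \cite{RSS12} If subgradients on $\Theta$ have norm at most $L'$ and step $t$ has size $\frac1{mt}$, then $\|\theta_T-\theta^*\|\le\frac{2L'}{m\sqrt T}$.
\end{enumerate}
\end{theorem}

\section{Expander Sharding}\label{sec:upper}

The algorithm has two combinatorial ingredients, both proved in Appendix~\ref{app:lemmas}. The first puts the data into numbered slots. Sorting would not do, since a new smallest point would move all the others.

\begin{lemma}[Canonical slots]\label{lem:slots}
There is a rule that lists every dataset $\D$ of size $N\le2n$ as $z_1(\D),\ldots,z_N(\D)$, such that adding a point to $\D$ changes at most
\[
r=O\big(\log n\,(\log n+\log^*U)\big)
\]
of these $N$ entries.
\end{lemma}

The second provides an expander on the slots for every dataset size.

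\begin{lemma}[Nested expanders]\label{lem:expander}
Let $\lambda\in(0,1]$ and $\Delta=\lceil6\lambda^{-2}\ln(3n)\rceil$. There are permutations $\pi^N_1,\ldots,\pi^N_\Delta$ of $[N]$, for each $N\le2n$, such that:
\begin{enumerate}
\item $\pi_j^N$ and $\pi_j^{N+1}$ differ on at most one element of $[N]$.
\item For all vectors $\xi_1,\ldots,\xi_N$ in any Euclidean space, with mean $\bar\xi$,
\[
\frac1N\sum_{v=1}^N\Big\|\frac1\Delta\sum_{j=1}^\Delta\xi_{\pi^N_j(v)}-\bar\xi\Big\|^2\le\lambda^2\max_v\|\xi_v\|^2 .
\]
\end{enumerate}
\end{lemma}

Both lemmas use finite tables whose existence we prove by the probabilistic method. The tables do not depend on the data or the loss, and can be found by exhaustive search.

For a dataset $\D$ of size $N$ and $v\in[N]$, the \emph{shard} $S_v(\D)$ is the list of the $\Delta$ points in slots $\pi^N_1(v),\ldots,\pi^N_\Delta(v)$. Let $\GD(S)$ be the result of $T$ steps of the method of Theorem~\ref{thm:gd} on $f_S$. It costs $\Delta T$ queries. In class (C) we first add $\frac m2\|\theta\|^2$ to every loss, for a parameter $m$ chosen below. For $v>N$ we set $S_v(\D)=\emptyset$, and we define $\GD(\emptyset)=0$.

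\begin{algorithm}[h]
\begin{algorithmic}[1]
\State Input: dataset $\D$
\State Publish $\frac1{|\D|}\sum_v\GD(S_v(\D))$
\end{algorithmic}
\caption{$\A$: \textbf{Learning} for Expander Sharding}\label{alg:learn}
\end{algorithm}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State Input: dataset $\D_{i-1}$, update $u_i$, published model $\theta_{i-1}$
\State Form $\D_i$, and let $V=\{v:S_v(\D_{i-1})\ne S_v(\D_i)\}$ \Comment{Needs no queries}
\State Publish $\theta_i=\frac1{|\D_i|}\Big(|\D_{i-1}|\,\theta_{i-1}+\sum_{v\in V}\big[\GD(S_v(\D_i))-\GD(S_v(\D_{i-1}))\big]\Big)$
\end{algorithmic}
\caption{$\R_\A$: $i$th \textbf{Unlearning} for Expander Sharding}\label{alg:unlearn}
\end{algorithm}

\begin{theorem}[Deterministic Unlearning for Convex Losses]\label{thm:upper}
For each of the classes (H), (S), (C) and every $\alpha\in(0,1/2]$, the parameters of Algorithms~\ref{alg:learn} and~\ref{alg:unlearn} can be chosen so that the following hold in every dimension.
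\begin{enumerate}
\item Unlearning: $\R_\A$ is a perfect deterministic unlearning algorithm for $\A$.
\item Accuracy: $(\A,\R_\A)$ is $\alpha$-accurate.
\item Computation: the budget is $O\big(c(\alpha)\log^3n\,(\log n+\log^*U)\big)$, where $c(\alpha)$ is $\alpha^{-1}\log(1/\alpha)$ for (H), $\alpha^{-2}\log(1/\alpha)$ for (S), and $\alpha^{-12}$ for (C).
\end{enumerate}
\end{theorem}

\begin{proof}
If $\theta_{i-1}=\A(\D_{i-1})$, then the terms for the old shards cancel and $\theta_i=\A(\D_i)$. The unlearning guarantee follows by induction.

For the budget, compare a dataset of size $N$ with one that has an additional point. This covers both kinds of update. A shard $v\le N$ can differ only if $\pi_j^N(v)\ne\pi_j^{N+1}(v)$ for some $j$, or if some $\pi_j^N(v)$ is one of the $r$ changed slots. Counting also shard $N+1$, we get $|V|\le(r+1)\Delta+1$. The budget is therefore
\begin{equation}\label{eq:budget}
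O(r\Delta^2T)=O\big(\lambda^{-4}T\log^3n\,(\log n+\log^*U)\big).
\end{equation}

It remains to choose $\lambda$ and $T$. Fix $\D$ of size $N$, and write $\avg$ for an average over $v\in[N]$. Let $F_v$ be the loss of shard $v$. Every slot occurs $\Delta$ times in the shards, so $\avg F_v=f_\D$. Let $\theta^*$ minimize $f_\D$, let $\theta^*+\delta_v$ minimize $F_v$, and put $\bar\delta=\avg\delta_v$.

\emph{Class (S).} The gradients $\nabla f_{z_v}(\theta^*)$ have mean zero and norm at most $L'$. Strong convexity gives $\|\delta_v\|\le\|\nabla F_v(\theta^*)\|/m$. By Lemma~\ref{lem:expander},
\begin{equation}\label{eq:first}
\avg\|\delta_v\|^2\le(\lambda L'/m)^2 .
\end{equation}
By Theorem~\ref{thm:gd}, $T=O(\log(1/\alpha))$ steps put $\A(\D)$ within distance $\sqrt{\alpha/(2M)}$ of $\theta^*+\bar\delta$. By smoothness, it then suffices that $\|\bar\delta\|\le\sqrt{\alpha/(2M)}$. By \eqref{eq:first} this holds for some $\lambda=\Omega(\alpha^{1/2})$.

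\emph{Class (H).} Let $H_v=\nabla^2F_v(\theta^*)$ and $H=\avg H_v$. Taylor's theorem gives
\[
0=\nabla F_v(\theta^*)+H_v\delta_v+\rho_v,\qquad\|\rho_v\|\le\tfrac G2\|\delta_v\|^2 .
\]
The first term averages to zero, so $H\bar\delta=-\avg(H_v-H)\delta_v-\avg\rho_v$. Fix a unit vector $w$. Lemma~\ref{lem:expander}, applied to the vectors $\nabla^2f_{z_v}(\theta^*)w$, gives $\avg\|(H_v-H)w\|^2\le\lambda^2M^2$. By symmetry of the Hessians, Cauchy--Schwarz, and \eqref{eq:first},
\[
|\ip{w}{H\bar\delta}|\le\lambda M\cdot\frac{\lambda L'}m+\frac G2\Big(\frac{\lambda L'}m\Big)^2 .
\]
This holds for every $w$, and $H\succeq mI$. Hence $\|\bar\delta\|=O(\lambda^2)$, and some $\lambda=\Omega(\alpha^{1/4})$ suffices with the same $T$.

\emph{Class (C).} Take $m=\alpha/D^2$ and $L'=L+mD$. Let $F_v$, $\theta^*$, and $\delta_v$ refer to the regularized losses on $\Theta$. By optimality, the regularized losses of the points $z_v$ have subgradients at $\theta^*$, of norm at most $L'$, whose mean $\bar g$ satisfies $\ip{\bar g}{\theta-\theta^*}\ge0$ for $\theta\in\Theta$. Let $g_v$ be their average over shard $v$. Then
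\[
0\ge F_v(\theta^*+\delta_v)-F_v(\theta^*)\ge\ip{g_v-\bar g}{\delta_v}+\tfrac m2\|\delta_v\|^2,
\]
so $\|\delta_v\|\le2\|g_v-\bar g\|/m$. Lemma~\ref{lem:expander} and Theorem~\ref{thm:gd} give $\|\A(\D)-\theta^*\|\le2L'(\lambda+T^{-1/2})/m$. The error for the original loss is at most $L$ times this distance, plus $mD^2/2=\alpha/2$. So some $\lambda=\Omega(\alpha^2)$ and $T=O(\alpha^{-4})$ suffice.

Substituting into \eqref{eq:budget} completes the proof.
\end{proof}

\begin{remark}\label{rem:random}
Suppose we instead use $n/\Delta$ independent bootstrap shards, maintained by the reservoir sampling of \cite{D2D}. Reading the averages above as expectations, with $\lambda^2=1/\Delta$, shows that in class (H) each $\delta_v$ has mean of norm $O(1/\Delta)$ and variance $O(1/\Delta)$. The expected error is then $O(\Delta^{-2}+1/n)$, and a non-adaptive update touches $O(1)$ shards in expectation. So for $\alpha\ge1/n$, randomization reduces the cost to $\tilde O(\alpha^{-1/2})$. The next section shows that no deterministic algorithm can do the same.
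\end{remark}

\section{Lower Bounds}

Both constructions use three kinds of points. A \emph{blank} has loss $\frac12\|\theta\|^2$. A \emph{key} with vector $a$ has loss $\frac12\|\theta\|^2-\ip a\theta$. There are also $k=\lfloor n/2\rfloor$ \emph{locks}, whose losses have features that can be seen only by queries built from the keys. Unused elements of $\Z$ are blanks. Every run starts from $n$ copies of a blank, so training reveals nothing.

\subsection{Dependence on the Error}

\begin{theorem}[Error Lower Bound]\label{thm:accuracy}
There are absolute constants $c,C>0$ such that the following holds for $U>n$ and $1\le q\le n/4$. An $\alpha$-accurate deterministic unlearning algorithm with budget $q$ must have $\alpha\ge c/q$ in each of these cases:
\begin{enumerate}
\item The class consists of the quadratic losses in $\F$, and $\log d\ge n2^{Cq}$.
\item The class is $\F$, and $d\ge Cnq^3$.
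\end{enumerate}
\end{theorem}

\begin{proof}
We prove the first case here, and the second in Appendix~\ref{app:poly}.

Let $s=2q\le k$ and $\mu=\lfloor k/s\rfloor$. The dataset $\D$ consists of the $n$ blanks, the $k$ locks, and $\mu$ copies of each of $s$ keys, with vectors $a_1,\ldots,a_s$. Its size $N$ is at most $2n$, so $k/N\ge1/6$ and $\mu/N\ge1/(12s)$.

For $l\in[s]$, the run $H_l$ reaches $\D$ in two phases. The first adds the locks and all keys other than key $l$, and the second adds the copies of key $l$. The first phase makes at most $nq$ queries, none of them to key $l$. The second makes at most $\mu q\le k/2$ queries, so it leaves at least $k/2$ locks unqueried.

Lock $j$ has loss $\frac12\|\theta\|^2+\frac12\theta^\top B_j\theta$, with $0\preceq B_j\preceq I$. Write $\hat\theta(B;a_1,\ldots,a_s)$ for the model published on $\D$. We will change $B$ in $s$ stages without changing this model. A change made at one stage could reveal the keys that later stages must hide, so we keep many choices for the later keys available.

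Let $\rho_l=2^{-(k+1)l}$. For $l=s,s-1,\ldots,1$, let $X_l$ be an orthonormal set of size $5nq|Y_l|/\rho_{l-1}$, where $Y_l=X_{l+1}\times\cdots\times X_s$ and $|Y_s|=1$. We take the spans $E_l$ of these sets to be mutually orthogonal. Since $\log|Y_{l-1}|\le2\log|Y_l|+O(ns)$, they fit in $\Real^d$.

After stage $l$ we will have vectors $a_1\in X_1,\ldots,a_l\in X_l$, matrices $B^l$, and a set $\T_l\subseteq Y_l$ of density at least $\rho_l$, such that
\begin{equation}\label{eq:invariant}
\hat\theta(B^l;a_1,\ldots,a_l,t)=\hat\theta(0;a_1,\ldots,a_l,t)\qquad\text{for all }t\in\T_l .
\end{equation}
We start with $B^0=0$ and $\T_0=Y_0$.

At stage $l$, execute the first phase of $H_l$ with matrices $B^{l-1}$, earlier keys $a_1,\ldots,a_{l-1}$, and every choice $t\in Y_l$ of later keys. None of these executions depends on $a_l$. Project all their query points onto $E_l$, and let $V$ be the span of the projections. Then $\dim V\le nq|Y_l|$. The squared projections of an orthonormal set onto $V$ sum to at most $\dim V$, so at most $2nq|Y_l|$ vectors $a\in X_l$ have $\|\Pi_Va\|^2>1/2$.

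On the other hand, at least $\rho_{l-1}|X_l|/2>2nq|Y_l|$ vectors $a\in X_l$ have a fiber $\{t:(a,t)\in\T_{l-1}\}$ of density at least $\rho_{l-1}/2$ in $Y_l$. Choose $a_l$ with such a fiber and with $\|\Pi_Va_l\|^2\le1/2$, and let $b_l=a_l-\Pi_Va_l$.

Each $t$ in this fiber determines the set of locks left unqueried in the second phase of $H_l$ under $B^{l-1}$. There are at most $2^k$ such sets. Let $J_l$ be the most frequent, and let $\T_l$ consist of the $t$ that produce it. Then $\T_l$ has density at least $\rho_l$, and $|J_l|\ge k/2$. Put
\[
B^l_j=B^{l-1}_j+b_lb_l^\top\quad(j\in J_l),\qquad B^l_j=B^{l-1}_j\quad(j\notin J_l).
\]
The vectors $b_l\in E_l$ are orthogonal and have norm at most $1$, so $B_j^l\preceq I$. For $t\in\T_l$, this change alters no answer in $H_l$: first-phase queries are orthogonal to $b_l$, and the second phase does not query $J_l$. Fact~\ref{fact:hidden} gives \eqref{eq:invariant}.

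After stage $s$, the same model is published for $B=0$ and for $B=B^s$. The two minimizers are $\theta^0=\frac\mu N\sum_la_l$ and $\theta^1=(I+\sum_lc_lb_lb_l^\top)^{-1}\theta^0$, where $c_l=|J_l|/N\ge1/12$. Since $\ip{a_l}{b_l}=\|b_l\|^2\ge1/2$,
\[
\theta^0-\theta^1=\frac\mu N\sum_l\frac{c_l\|b_l\|^2}{1+c_l\|b_l\|^2}\,b_l,
\qquad
\|\theta^0-\theta^1\|^2\ge\frac{s}{2\cdot25^2}\Big(\frac1{12s}\Big)^2=\Omega(1/q).
\]
The published model is at least half this distance from one of the minimizers. Strong convexity gives $\alpha=\Omega(1/q)$.
\end{proof}

The proof uses the requirement of \cite{D2D} that retraining depend only on the current multiset, and not on the order of arrival. It would be enough to require agreement with retraining after deletions: ending each run by deleting a blank changes only the constants.

\subsection{Dependence on the Domain}

At small constant error, the algorithm of Section~\ref{sec:upper} needs only polylogarithmically many queries, unless $U$ is enormous. We now show that this exception is real.

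\begin{theorem}[Domain Lower Bound]\label{thm:domain}
There are absolute constants $c,C>0$ such that the following holds. Let $s,h\ge1$ be integers with $sh\le n/2$, let $\log^*U\ge C(sh+\log^*n)$, and let $d$ be sufficiently large in terms of $n$ and $U$. Then every $(c/s^8)$-accurate deterministic unlearning algorithm for $\F$ has budget
\[
q\ge\frac{h}{8\,n^{4/s}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:domain}. The dataset contains $s$ groups of $h$ distinct keys. Any one key from each group is enough to open the locks, but the keys used leave a trace in the query. We find a loss under which a constant fraction of the locks can each change the published model. In every run, each of these locks must be queried at nearly the same place as in a fixed reference run. On a set given by Ramsey's theorem, that place is determined by the ranks of the keys. Replacing a few keys per group changes all the ranks, so all these locks must be queried again.

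\begin{corollary}
For the class $\F$, in sufficiently large dimension and for large $n$:
\begin{enumerate}
\item There are constants $c',C'>0$ such that, for $\alpha=c'/\log^8n$ and $\log^*U\ge C'\log n$, the optimal budget is $\min\{n,\log^*U\}$ up to factors polylogarithmic in $n$.
\item For every $\xi>0$ there is a constant $\alpha>0$ such that, over an infinite domain, $\alpha$-accuracy requires budget $\Omega(n^{1-\xi})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part take $s=\lceil\log n\rceil$ and $h=\lfloor\min\{n/2,\log^*U/(2C)\}/s\rfloor$. Theorem~\ref{thm:domain} gives $q\ge h/128$. The upper bound is the better of Theorem~\ref{thm:upper} and retraining by gradient descent. For the second part, restrict to a large finite subdomain and take $s=\lceil4/\xi\rceil$ and $h=\lfloor n/(2s)\rfloor$.
\end{proof}

\appendix
\section*{Appendix}

\section{Probabilistic, Combinatorial, and Analytic Tools}

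\begin{lemma}[Matrix Bernstein \cite{Tropp}]\label{lem:bernstein}
Let $X_1,\ldots,X_\Delta$ be independent $N\times N$ matrices with mean zero and operator norm at most $1$. For $0<\lambda\le1$, we have $\Pr[\|\sum_jX_j\|\ge\lambda\Delta]\le2Ne^{-3\lambda^2\Delta/8}$.
\end{lemma}

\begin{lemma}[Bounded Differences \cite{McD}]\label{lem:mcd}
Let $X$ be a function of $p$ independent variables, each of which can change it by at most $1$. For $t>0$, we have $\Pr[X\le\mathbb EX-t]\le e^{-2t^2/p}$.
\end{lemma}

\begin{lemma}[Spherical Caps \cite{Ball}]\label{lem:cap}
Let $a$ be uniform on the unit sphere of a $p$-dimensional subspace, and let $\|x\|\le2$. For $t>0$, we have $\Pr[\ip ax>t]\le e^{-pt^2/8}$.
\end{lemma}

\begin{theorem}[Ramsey, with the bound of \cite{ER52}]\label{thm:ramsey}
For all integers $p\ge r\ge1$ and $\kappa\ge2$ there is an $R$ with $\log^*R=O(r+\log^*(\kappa p))$ such that every coloring of the $r$-subsets of $[R]$ with $\kappa$ colors is constant on the $r$-subsets of some set of size $p$.
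\end{theorem}

Say that a function $\phi$ has \emph{scale} $\Gamma$ if $|\phi|\le1$, $\|\nabla\phi\|\le\Gamma$, and $\nabla\phi$ is $\Gamma^2$-Lipschitz. By the product rule, scales add under multiplication. Fix a smooth $\chi:\Real\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a closed convex set $K$ and $\tau>0$, define
\[
\chi_{K,\tau}(x)=\chi\big(\dist(x,K)^2/\tau^2\big).
\]

\begin{lemma}[Cutoffs]\label{lem:cutoff}
The function $\chi_{K,\tau}$ has scale $O(1/\tau)$. It is $0$ on $K$ and $1$ at distance at least $\tau$ from $K$, with zero gradient in both cases. Its value and gradient at $x$ are determined by $x-\Pi_Kx$.
\end{lemma}
\begin{proof}
The gradient of $\dist(x,K)^2$ is $2(x-\Pi_Kx)$, which is $2$-Lipschitz and has norm $2\,\dist(x,K)$. The derivatives of $\chi$ vanish unless $0<\dist(x,K)<\tau$. Apply the chain rule.
\end{proof}

We write $\psi=1-\chi_{K,1}$, where $K$ is the unit ball. Thus $\psi=1$ on the unit ball, and $\psi$ and its gradient vanish at points of norm at least $2$.

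\section{Proofs of Lemmas in Section~\ref{sec:upper}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:slots}]
Represent a point $z$ of multiplicity $\mu$ by $(z,1),\ldots,(z,\mu)$. A dataset becomes a set $X\subseteq\{0,1\}^b$ with $b=\lceil\log(2nU)\rceil$, and adding a point adds one string. Let $\ell=\lceil\log(2n)\rceil$.

A \emph{renaming} assigns an injection $\phi_X$ on $X$ to every set $X$ of size at most $2n$. We require that, whenever $X'$ is $X$ with one element added, $\phi_{X'}(X')$ is $\phi_X(X)$ with one element added. The \emph{cost} for this pair is the number of elements of $X$ on which $\phi_X$ and $\phi_{X'}$ differ. A composition of renamings is a renaming. Its cost is at most the sum of the costs along the way, since an element whose two images first differ at some step is counted in the cost of that step.

\emph{Step 1: shifting.} Shift $i$ clears bit $i$ of each $x\in X$, unless the resulting string is already in $X$. This map is injective. Let $X'=X\cup\{x\}$, and let $y$ be $x$ with bit $i$ flipped. There are two cases.
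\begin{itemize}
\item If $y\notin X$, the two maps agree on $X$. The added element of the image is $x$ with bit $i$ set to $0$.
\item If $y\in X$, the two maps agree on $X\setminus\{y\}$. The added element of the image is $x$ with bit $i$ set to $1$.
\end{itemize}
So shift $i$ is a renaming, and its cost is at most bit $i$ of the added element of the image. Apply shifts $1,\ldots,b$ in order. Later shifts do not change bit $i$ of the added element. The total cost is therefore at most the Hamming weight of the final added element.

We claim that the final set is closed under clearing any bit. After shift $i$ it is closed under clearing bit $i$. For $j\ne i$, let $y^0$ and $y^1$ be $y$ with bit $j$ set to $0$ and $1$. After shift $j$, the string $y^0$ is present exactly when at least one of $y^0,y^1$ was present, and $y^1$ is present exactly when both were. Clearing bit $i$ preserves both conditions, so shift $j$ preserves closure under clearing bit $i$. This proves the claim.

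A string of weight $w$ in the final set thus forces $2^w$ strings to be present. The set has at most $2n$ elements, so every weight is at most $\ell$. Hence one pass of shifts costs at most $\ell$.

\emph{Step 2: iterating.} Suppose $b>8\ell$. There are at most $(eb/\ell)^\ell$ strings of weight at most $\ell$. After a pass we can therefore re-encode them, by a fixed injection and at no cost, with $b'\le\ell(\log(b/\ell)+3)$ bits. Then
\[
b'/\ell-4\le\log(b/(2\ell))\le\log(b/\ell-4).
\]
After at most $\log^*b$ passes the strings have at most $8\ell$ bits. We call them \emph{names}. The total cost is at most $\ell\log^*b$.

\emph{Step 3: matching names to slots.} This step follows \cite{BKPTW}. The names and the slots $1,\ldots,|X|$ are disjoint sets of \emph{items} from a universe of size $W=n^{O(1)}$. A \emph{round} uses a fixed map from this universe to $B$ bins. In each bin that contains both a name and a slot, it matches the smallest name to the smallest slot and removes both.

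Adding one item to the input of a round affects one bin. Either that bin has one more leftover item, or a new match is made and it has one fewer. In both cases the leftover sets differ by one item, and the sets of matches differ by at most two pairs. By induction, the same holds in every later round. An update adds one name and one slot, so it changes at most four pairs per round.

We use phases $B=2^\ell,2^{\ell-1},\ldots,1$, each consisting of ten batches of $R_0$ rounds. We choose the maps so that any input with equally many names and slots, at most $B$ of each, leaves the phase with at most $B/2$ of each. Then everything is matched at the end.

Choose the maps independently at random. If a round starts with more than $B/2$ names, its expected number of matches is at least $(1-e^{-1/2})^2B\ge0.15B$. By Lemma~\ref{lem:mcd}, it makes at most $B/20$ matches with probability at most $e^{-B/100}$. Ten rounds with more matches than that would bring the count below $B/2$. So the phase fails on a given input with probability at most $10e^{-BR_0/100}$. There are at most $(W+1)^{2B}$ inputs, so suitable maps exist with $R_0=O(\log n)$. There are $O(\log^2n)$ rounds in all.

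The point in a slot can change only if the slot's name changes, or if the point that had this name is renamed. So $r=O(\log^2n+\ell\log^*b)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expander}]
Draw $\pi_1^{2n},\ldots,\pi_\Delta^{2n}$ independently and uniformly. Obtain $\pi_j^N$ from $\pi_j^{N+1}$ by removing $N+1$ from its cycle. This gives the first property. Every permutation of $[N]$ arises from exactly $N+1$ permutations of $[N+1]$, so each $\pi^N_j$ is uniform.

Let $P_j$ be the matrix of $\pi_j^N$, and let $J$ be the $N\times N$ matrix with all entries $1/N$. Then $P_j-J$ has mean zero and norm at most $1$. By Lemma~\ref{lem:bernstein}, the probability that $\|\frac1\Delta\sum_jP_j-J\|\ge\lambda$ for some $N\le2n$ is at most $6n^2(3n)^{-9/4}<1$. Fix an outcome in which this does not happen. Applying the norm bound to each coordinate of the $\xi_v$ and summing gives the second property.
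\end{proof}

\section{Proof of the Second Case of Theorem~\ref{thm:accuracy}}\label{app:poly}

Keep $s,\mu,N$, the dataset $\D$, and the runs $H_l$ from the first case. Let $\tau=\mu/(2N)\ge1/(24s)$. For orthonormal key vectors $a_1,\ldots,a_s$ and sets $J_1,\ldots,J_s$ of locks, give lock $j$ the loss
\[
\tfrac12\|\theta\|^2+\tfrac\nu2\,\psi(\theta)\sum_{l:\,j\in J_l}\big(\ip{a_l}\theta-\tau\big)_+^2 .
\]
The sum has a $2$-Lipschitz gradient. On the support of $\psi$, its value and the norm of its gradient are at most $4$. So for a small absolute constant $\nu>0$, the second term is $\frac12$-smooth and the loss is in $\F$.

Choose the key vectors to be a uniformly random orthonormal frame. Fix $l$, and fix sets with $J_l=\cdots=J_s=\emptyset$. The first phase of $H_l$ is then determined by the keys other than $a_l$. Given those keys, $a_l$ is uniform on a sphere in dimension $d-s+1$. By Lemma~\ref{lem:cap}, a first-phase query of norm at most $2$ has $\ip{a_l}\theta>\tau$ with probability at most $e^{-(d-s)\tau^2/8}$. There are at most $s2^{ks}nq$ choices of $l$, the sets, and the query. For $d\ge Cnq^3$ we can therefore fix a frame for which none of these events occurs.

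Start with all sets empty. For $l=1,\ldots,s$ in turn, execute $H_l$ under the current loss, and let $J_l$ be the set of locks left unqueried in its second phase. Then $|J_l|\ge k/2$. The terms this adds to the loss vanish, with their gradients, at every first-phase query. By Fact~\ref{fact:hidden}, the model published on $\D$ does not change.

The initial minimizer is $2\tau\sum_la_l$. With $c_l=|J_l|/N\ge1/12$, the final minimizer is
\[
\sum_l\Big(\tau+\frac{\tau}{1+\nu c_l}\Big)a_l .
\]
Indeed, this point lies inside the unit ball, where $\psi=1$, and the gradient vanishes there. The squared distance between the two minimizers is $\Omega(s\tau^2)=\Omega(1/q)$, so $\alpha=\Omega(1/q)$ as before. \qed

\section{Proof of Theorem~\ref{thm:domain}}\label{app:domain}

We may assume $q\le n$. Let $\mu=\lfloor k/(sh)\rfloor$, $N=n+k+sh\mu\le2n$, and $t=\lfloor n^{4/s}\rfloor+1$, so that $t^s>n^4$. Set
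\[
\beta=\frac{\mu h}N\in\Big[\frac1{12s},\frac1{2s}\Big],\qquad\tau=\frac\beta4,\qquad g=\frac\tau{2(h+1)},\qquad\rho=\frac g{3h}.
\]
Let $1/\eta$ be the smallest integer that is at least $(C_1n^2/\rho)^2$, for a large absolute constant $C_1$. Both $1/\rho$ and $1/\eta$ are $n^{O(1)}$. An integer $R$ will be chosen below.

\paragraph{The losses.}
Write $\theta=(x,y)$ with $x\in\Real^{d-1}$ and $y\in\Real$. Let $e_l$ and $e_{l,i}$, for $l\in[s]$ and $i\in[R]$, be an orthonormal family in $\Real^{d-1}$. Key $(l,i)$ has vector $a_{l,i}=e_l+e_{l,i}$. Define
\[
K_l=\{x:\ip{a_{l,i}}x\le\tau\text{ for all }i\in[R]\},\qquad\Lambda(x)=\psi(x)\prod_{l=1}^s\chi_{K_l,\tau}(x).
\]
By Lemma~\ref{lem:cutoff}, $\Lambda$ has scale $O(s^2)$. Call $x$, or a query at $(x,y)$, \emph{open} if $\|x\|<2$ and $x$ lies in none of the sets $K_l$. At all other points, $\Lambda$ and its gradient vanish.

Fix a smooth, compactly supported $\omega:\Real\to[-1,1]$ with $\omega(y)=y$ for $|y|\le1/2$. A lock with \emph{coefficient} $w(x)$ has loss
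\[
\tfrac12\|\theta\|^2-\nu\,w(x)\Lambda(x)\omega(y),\qquad\nu=c_1s^{-4}.
\]
If the absolute constant $c_1$ is small enough, the second term is $\frac12$-smooth for every $w$ of scale $1$, and the loss is in $\F$. For $u$ in the grid $\{0,\eta,2\eta,\ldots,1\}^k$, let $f^u$ be the loss in which lock $j$ has the constant coefficient $u_j$.

\paragraph{The datasets.}
A \emph{window} is a set $W\subseteq[R]$ of size $sh$. Split it, in increasing order, into blocks $W_1,\ldots,W_s$ of size $h$. The dataset $\D_W$ consists of the $n$ blanks, the $k$ locks, and $\mu$ copies of key $(l,i)$ for each $l$ and each $i\in W_l$. Let $\Run(W,u)$ be the run under $f^u$ that trains on the blanks and adds the other points of $\D_W$ in a fixed order. Its updates make at most $n^2$ queries. Below we count only these queries, since training can query only the blank.

Let $x^*=\frac\mu N\sum_l\sum_{i\in W_l}a_{l,i}$. Then $\|x^*\|^2\le2s\beta^2<1$, and $\ip{a_{l,i}}{x^*}\ge\beta$ for $i\in W_l$. Hence $\dist(x^*,K_l)\ge(\beta-\tau)/\sqrt2>\tau$, and $\Lambda=1$ near $x^*$. It follows that the minimizer of $f^u_{\D_W}$ is $(x^*,y^*)$ with $y^*=\frac\nu N\sum_ju_j$.

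We have $k/N\ge1/6$. So if the constant $c$ in the theorem is small enough, strong convexity puts the last coordinate of $\hat\theta(f^u,\D_W)$ at distance less than $\nu k/(4N)$ from $y^*$. Let $b(W,u)=1$ if this coordinate is at least $\nu k/(2N)$, and let $b(W,u)=0$ otherwise. Then $b(W,u)=1$ when all entries of $u$ equal $1$, and $b(W,u)=1$ implies $\sum_ju_j>k/4$.

Let $u(W)$ have the smallest sum among grid points with $b(W,u)=1$, breaking ties lexicographically. For $j$ in the support of $u$, let $u^j$ be $u$ with entry $j$ lowered by $\eta$. Then $u=u(W)$ satisfies
\begin{equation}\label{eq:sensitive}
|\mathrm{supp}(u)|>k/4,\qquad b(W,u)=1,\qquad b(W,u^j)=0\ \text{ for all }j\in\mathrm{supp}(u).
\end{equation}

\paragraph{Open queries reveal their keys.}

\begin{claim}\label{clm:peak}
If $d$ is large enough in terms of $n$ and $R$, the orthonormal family can be chosen so that the following holds. For every $W$, $u$, and $l$, every open query $x$ of $\Run(W,u)$, and every $i\notin W_l$,
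\[
\ip{a_{l,i}}x<\max_{i'\in W_l}\ip{a_{l,i'}}x-g .
\]
\end{claim}

\begin{proof}
Choose the family uniformly at random, and fix $W$ and $u$. Let $K_l^W\supseteq K_l$ keep only the constraints with $i\in W_l$. Consider a surrogate run, in which the locks use the sets $K_l^W$ in place of $K_l$. The surrogate loss is also in $\F$, and this run depends only on the vectors of the keys in $\D_W$.

For $i\notin W_l$ put
\[
\xi_{l,i}=a_{l,i}-\frac1{h+1}\sum_{i'\in W_l}a_{l,i'}.
\]
Keys have squared norm $2$. Distinct keys have inner product $1$ within a group and $0$ across groups. So $\xi_{l,i}$ is the component of $a_{l,i}$ orthogonal to all keys in $\D_W$. Given those keys, it has a fixed norm of at most $\sqrt2$, and its direction is uniform in their orthogonal complement.

Consider the surrogate queries $x$ with $\|x\|\le2$, together with their projections onto the sets $K_l^W$. The projections also have norm at most $2$, since $0\in K_l^W$. By Lemma~\ref{lem:cap}, each such point $p$ satisfies
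\begin{equation}\label{eq:overlap}
\ip{\xi_{l,i}}p\le g
\end{equation}
except with probability $e^{-(d-1-sh)g^2/16}$. The number of choices of $W,u,p,l,i$ is bounded independently of $d$. So for large $d$ we can fix a family for which \eqref{eq:overlap} always holds.

Let $p$ be the projection of such a query $x$ onto $K_l^W$. For $i\notin W_l$, \eqref{eq:overlap} gives $\ip{a_{l,i}}p\le\frac h{h+1}\tau+g\le\tau$. Thus $p\in K_l$, and $p$ is also the projection of $x$ onto $K_l$. By Lemma~\ref{lem:cutoff}, the true and surrogate losses give the same answer at $x$. They also agree at queries with $\|x\|>2$. Hence $\Run(W,u)$ is the surrogate run.

Finally, let $x$ be open, and let $P=\max_{i'\in W_l}\ip{a_{l,i'}}x$. Since $x\notin K_l$, the previous paragraph shows that $x\notin K_l^W$, so $P>\tau$. For $i\notin W_l$, \eqref{eq:overlap} gives $\ip{a_{l,i}}x\le P-\frac P{h+1}+g<P-g$.
\end{proof}

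\paragraph{A homogeneous set.}
Color each window $W$ with the following information.
\begin{itemize}
\item The grid point $u=u(W)$.
\item For each $j\in\mathrm{supp}(u)$ and each $r\le n^2$, whether $\Run(W,u^j)$ has an $r$th query that is open.
\item For each such open query $x$, the integers $\lfloor\ip{a_{l,i}}x/\rho\rfloor$ for $l\in[s]$ and $i\in W_l$, listed by rank.
\end{itemize}
These inner products lie in $[-3,3]$, so there are $2^{n^{O(1)}}$ colors, whatever $R$ and $d$ are. By Theorem~\ref{thm:ramsey}, we can choose $R$ with $\log^*R=O(sh+\log^*n)$ so that some set of size $s(h+t-1)$ has all its windows of one color. The construction uses $1+k+sR$ data points, which is at most $U$ if $C$ is large enough.

Split the homogeneous set, in increasing order, into $s$ blocks of size $h+t-1$. For an \emph{offset} $o\in\{0,\ldots,t-1\}^s$, let $W^o$ be the window that takes positions $o_l+1,\ldots,o_l+h$ from block $l$. All these windows have the same color. Write $u$ for their common grid point, and $x^o_{j,r}$ for the $r$th query of $\Run(W^o,u^j)$. Whether this query is open does not depend on $o$.

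\begin{claim}\label{clm:apart}
If $x^o_{j,r}$ is open and $o\ne o'$, then $\|x^o_{j,r}-x^{o'}_{j,r}\|>\rho$.
\end{claim}

\begin{proof}
Suppose not. Exchanging $o$ and $o'$ if needed, there is an $l$ with $\sigma=o'_l-o_l>0$. Let $p(i)$ and $p'(i)$ be the inner products of the two queries with the key in position $i$ of block $l$. By assumption, $|p(i)-p'(i)|\le\sqrt2\rho$ for all $i$. Equality of the colors gives $|p(i)-p'(i+\sigma)|\le\rho$ for $o_l<i\le o_l+h$. For these $i$ we therefore have $p(i+\sigma)>p(i)-3\rho$.

Start at the position where $p$ is largest within the window $W^o$, and take steps of length $\sigma$. After at most $h$ steps we leave the window, having lost less than $3h\rho=g$. This contradicts Claim~\ref{clm:peak}.
\end{proof}

\paragraph{Shifting the ranks.}
Call an offset $o$ \emph{bad} if, for some $j\in\mathrm{supp}(u)$, a query to lock $j$ in $\Run(W^0,u)$ has its $x$-part within distance $\rho/2$ of some open $x^o_{j,r}$. By Claim~\ref{clm:apart}, each query of $\Run(W^0,u)$ and each index $r$ account for at most one bad offset. So at most $n^4<t^s$ offsets are bad. Fix an offset $o$ that is not.

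Extend $\Run(W^0,u)$ to a run $H$ that ends in $\D_{W^o}$, by deleting the keys that leave the window and then adding those that enter it. This takes at most $2s(t-1)\mu$ updates. Suppose that $2s(t-1)\mu q\le k/4$. By \eqref{eq:sensitive}, some lock $j\in\mathrm{supp}(u)$ is not queried during the extension. Define
\[
\phi(x)=\prod_{x'}\chi_{\{x'\},\rho/2}(x),
\]
where $x'$ ranges over the $x$-parts of the queries to lock $j$ in $H$. There are at most $n^2$ factors, so $\phi$ has scale $O(n^2/\rho)$. By the choice of $\eta$, the function $w=u_j-\eta\phi$ has scale $1$. Let $f'\in\F$ be $f^u$ with the coefficient of lock $j$ replaced by $w$.

At every query to lock $j$ in $H$, both $\phi$ and its gradient vanish. So $f'$ answers the queries of $H$ as $f^u$ does. Since $o$ is not bad, at every open query of $\Run(W^o,u^j)$ we have $\phi=1$ and $\nabla\phi=0$. At its other queries, $\Lambda$ and its gradient vanish. So $f'$ answers the queries of $\Run(W^o,u^j)$ as $f^{u^j}$ does. Both runs end in $\D_{W^o}$, and two applications of Fact~\ref{fact:hidden} give
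\[
\hat\theta(f^u,\D_{W^o})=\hat\theta(f',\D_{W^o})=\hat\theta(f^{u^j},\D_{W^o}).
\]
This contradicts \eqref{eq:sensitive}. Therefore
\[
q>\frac k{8s(t-1)\mu}\ge\frac h{8(t-1)}\ge\frac h{8\,n^{4/s}},
\]
which proves the theorem. \qed

\end{document}
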